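# Monotone U-Calibration by Leave-One-Out Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A public probability forecast should improve for everyone who uses it as data accumulate. Call a forecaster *monotone* if, under every i.i.d. source, its expected loss is nonincreasing in the sample size for every bounded proper loss. The Bayesian bootstrap fails this test, and so does every consistent deterministic forecaster. We construct a consistent monotone forecaster for every finite number $K$ of outcomes. Its risk decreases in stochastic order, and on every adversarial sequence its regret for every proper loss in $[-1,1]$ is

$$O\big(K\log K\,\sqrt T\big).$$

This is optimal up to $\log K$. Every monotone forecaster has regret $\Omega(\min\{T,K\sqrt T\})$, and the unconstrained rate $\sqrt{KT}$ is unattainable unless monotonicity is waived for $\Omega(K^2)$ rounds. On an infinite alphabet, a monotone forecaster cannot learn at all. The lower bounds come from a rigidity principle: monotonicity forces the direction of the forecast error to have the same law at every sample size. The upper bound meets this exact constraint through a leave-one-out correction of follow-the-perturbed-leader.

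## 1 Introduction

A forecaster publishes one distribution, and many agents act on it. Each agent's decision problem induces a proper loss that the forecaster does not see. U-calibration protects all of these agents by bounding their cumulative regret (Kleinberg et al., 2023). For $K$ outcomes and $T\ge 12K$ rounds, the best worst-loss regret is $\Theta(\sqrt{KT})$ (Luo et al., 2024). Dewasurendra (2026a) attains it with the Bayesian bootstrap, together with logarithmic regret for smooth losses.

A cumulative bound does not say that an agent is better served by the newest forecast than by an older one. For a Bayesian, more information cannot hurt on average over the prior (Blackwell, 1953; Good, 1967). We ask for the frequentist counterpart, with one forecast shared by all agents:

*Can a forecaster learn in such a way that one more observation never hurts any decision maker, under any true distribution?*

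Even for a single known loss, this kind of monotonicity is delicate. Devroye et al. (1996) asked whether a consistent classifier can have it, and Viering et al. (2019) posed the problem for general learners. Pestov (2022) and Bousquet et al. (2022) solved the classification case. Their methods use the zero-one loss to decide when to update, whereas our forecaster must serve all losses with the same update.

The Bayesian bootstrap suggests that the question has a positive answer. It is not monotone, but for two outcomes it becomes monotone after adding one uniformly random pseudo-observation. Larger alphabets impose a much stronger constraint. We show that if $P_n$ is a monotone forecast from $n$ samples of $p$, then the entire law of the direction of $P_n-p$ is independent of $n$. This identity must hold exactly, for every interior $p$, although the forecaster never knows $p$.

We satisfy it by transport. A perturbed leader starts at a noise vector and moves it along the vector of counts. We move mass in the direction of each observation, but compute the amount moved with that observation left out. Direction and amount are then independent, so the average direction is exactly $p$. This defines a signed measure. A suitable random learning rate makes it a probability measure and makes the average amount moved increase with $n$.

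**Contributions.** We give an explicit horizon-free forecaster that is monotone for all proper losses and has adversarial regret $O(K\log K\sqrt T)$. We prove a lower bound that matches up to $\log K$. In statistical terms, monotone forecasting to excess risk $\varepsilon$ takes $\widetilde\Theta(K^2/\varepsilon^2)$ samples, while $O(K/\varepsilon^2)$ suffice without monotonicity. We also show that randomization and a finite alphabet are both necessary.

**Scope.** Monotonicity concerns i.i.d. data and averages over both the sample and the forecaster's randomness. Regret concerns arbitrary sequences and is bounded in expectation for each fixed loss, the notion that Luo et al. (2024) call pseudo U-calibration. We retain logarithmic regret for smooth losses only when $K=2$.

## 2 Setting and Prior Bounds

Fix $K\ge2$. Let $\Delta_K$ be the simplex of distributions on $[K]$, with vertices $e_i$. After outcomes $y_1,\dots,y_n$, with counts $c_n=\sum_{t\le n}e_{y_t}$, the forecaster draws $P_n\in\Delta_K$ using fresh randomness. This forecast is scored on $y_{n+1}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

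For a Borel loss $\ell$, write $\ell(q,p)=\sum_ip_i\ell(q,i)$. The loss is *proper* if $\ell(p,p)\le\ell(q,p)$ for all $p,q$. Losses take values in $[-1,1]$ unless we say otherwise. Regret on a fixed sequence and excess risk under i.i.d. outcomes from $p$ are

$$\mathrm{Reg}_\ell(T)=\mathbb E\sum_{n=0}^{T-1}\ell(P_n,y_{n+1})-\min_q\sum_{t=1}^T\ell(q,y_t),\qquad \mathrm{Exc}_\ell(n,p)=\mathbb E_p\,\ell(P_n,p)-\ell(p,p).$$

A forecaster is *monotone from $n_0$* if

$$\mathrm{Exc}_\ell(n+1,p)\le\mathrm{Exc}_\ell(n,p)\quad\text{for all }n\ge n_0,\text{ all }p,\text{ and all bounded proper }\ell.$$

It is *monotone* if this holds with $n_0=0$. It is *consistent* if $P_n\to p$ in probability for every $p$.

Averaging regret over i.i.d. sequences and using $p$ as the comparator shows that a forecaster monotone from $n_0<T$ satisfies

$$(T-n_0)\,\mathrm{Exc}_\ell(T,p)\le\sum_{n<T}\mathrm{Exc}_\ell(n,p)\le\max_{y_{1:T}}\mathrm{Reg}_\ell(T).\tag{1}$$

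Without monotonicity, the empirical frequency has excess risk at most $2\,\mathbb E\|c_n/n-p\|_1\le2\sqrt{K/n}$.

A set is *star-shaped about $p$* if it contains the segment from each of its points to $p$. Sublevel sets of $q\mapsto\ell(q,p)$ have this property. Indeed, let $q'=(1-\alpha)q+\alpha p$ with $0<\alpha\le1$. The inequalities $\ell(q',q')\le\ell(q,q')$ and $\ell(q,q)\le\ell(q',q)$ together give $\ell(q',p)\le\ell(q,p)$.

Table 1 places our results among the Dirichlet forecasters. Frongillo et al. (2026a) began the study of simultaneously optimal regret. Frongillo et al. (2026b) show that the smoothed bootstrap is within a factor $O(K\log T)$ of minimax for each proper loss.

Table 1: Worst-loss regret and monotonicity. The two negative entries follow from Theorem 5.

| Method | Every bounded proper loss | Monotone |
|---|---|---|
| Bootstrap, $\mathrm{Dirichlet}(c_n)$ (Dewasurendra, 2026a,b) | $O(\sqrt{KT})$ | Not from any $n_0$ |
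| Smoothed bootstrap, $\mathrm{Dirichlet}(c_n+\mathbf 1)$ (Frongillo et al., 2026b) | $O(\sqrt{KT})$ | Not from any $n_0$ |
| Leave-one-out transport, this paper | $O(K\log K\sqrt T)$ | Yes |
| Any monotone forecaster, this paper | $\Omega(\min\{T,K\sqrt T\})$ | Yes |

**Adjacent benchmarks.** Empirical risk minimization can be nonmonotone (Loog et al., 2019). Bousquet et al. (2022) make any classifier monotone for the zero-one loss. Mhammedi (2021) obtains weaker forms of monotonicity for a known bounded loss. Sellke and Yin (2025) prove monotonicity in KL divergence for certain maximum likelihood estimators. Börgers et al. (2004) study rules that improve one agent's expected payoff at every step, using that agent's payoffs. Jensen's inequality makes the empirical frequency monotone for losses that are convex in the forecast, but this excludes even a choice between two actions. To our knowledge, no earlier consistent forecaster was known to be monotone for all proper losses.

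## 3 Leave-One-Out Forecaster

For $z\in\mathbb R^K$ and $\lambda\ge0$, define

$$g(z)=\prod_{i=1}^K\frac{e^{-|z_i-\log K|}}{2-1/K},\qquad b(\lambda)=10(\lambda+\lambda^2).$$

The restriction of $g$ to the orthant $(0,\infty)^K$ is a probability density. For $n\ge10$, a count vector $a$, and $x$ in the orthant, set

$$r_n(x,a)=\max\{\lambda\ge0:\ b(\lambda)\le n,\ \ \lambda a_i+b(\lambda)\le nx_i\text{ for all }i\},\tag{2}$$

$$H_n(x\mid a)=\int_0^{r_n(x,a)}e^{-b(\lambda)/n}\,g(x-\lambda a/n)\,d\lambda.\tag{3}$$

We call $H_n$ the *flux*. Set it to zero outside the orthant and whenever $n<10$. The function $r_n$ is bounded and Lipschitz in $x$, and tends to zero at the boundary of the orthant. Hence $H_n$ is Lipschitz on $\mathbb R^K$, and both $H_n$ and its gradient decay exponentially.

**Algorithm.** Given counts $c$ with total $n$, draw $X$ from the density

$$\kappa_c(x)=g(x)-\sum_{i:c_i>0}\frac{c_i}{n}\,\partial_iH_n(x\mid c-e_i),\qquad x\in(0,\infty)^K.\tag{LOO}$$

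Independently draw $S$ with i.i.d. $\mathrm{Gamma}(4,1)$ coordinates, and predict

$$P_n=\frac{X+S}{\|X+S\|_1}.$$

Lemma 7 shows that $\kappa_c$ is a probability density, and Section S4 gives an exact sampler. The rule depends only on the counts.

**Theorem 1 (More data never hurts).** *For every $p\in\Delta_K$ and every Borel set $B$ that is star-shaped about $p$, the leave-one-out forecaster satisfies*

$$\Pr\nolimits_p(P_{n+1}\in B)\ge\Pr\nolimits_p(P_n\in B)\qquad\text{for all }n\ge0.$$

*In particular, $\ell(P_n,p)$ is stochastically nonincreasing for every bounded proper loss, so the forecaster is monotone.*

The theorem also covers log loss, every norm of $P_n-p$, and every $f$-divergence, since their nonempty sublevel sets are convex and contain $p$.

**Theorem 2 (Worst-loss guarantee).** *For every outcome sequence and every proper loss in $[-1,1]$, the same forecaster has*

$$\mathrm{Reg}_\ell(T)=O\big(K\log K\,\sqrt T\big).$$

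The proof bounds the sum of conditional expected losses on every path. It therefore also applies to an adaptive adversary that does not see the current draw.

**Theorem 3 (Price of monotonicity).** *Suppose a forecaster is monotone from $n_0$, and let $\varepsilon_0=\sqrt{K/\max\{K,n_0\}}$. For every $n\ge\max\{1,n_0\}$, there are $p\in\Delta_K$ and a proper loss in $[-1,1]$ with*

$$\mathrm{Exc}_\ell(n,p)=\Omega\big(\varepsilon_0\min\{1,K/\sqrt n\}\big).$$

Combining these theorems with (1) gives the minimax rates.

**Corollary 4 (Monotone minimax rates).** *Up to a factor $O(\log K)$, the minimax excess risk of monotone forecasters is $\min\{1,K/\sqrt n\}$, and their minimax regret is $\min\{T,K\sqrt T\}$. A forecaster with regret $O(\sqrt{KT})$ for all $T$ can be monotone from $n_0$ only if $n_0+K=\Omega(K^2)$.*

**Theorem 5 (Necessary conditions).**

*(i) Suppose the outcome set is $\mathbb N$ and a forecaster is monotone from $n_0$. Then, under every $p$, the law of $P_n$ is the same for all $n\ge n_0$.*

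*(ii) For finite $K\ge2$, no consistent deterministic forecaster is monotone from any $n_0$. Neither is $\mathrm{Dirichlet}(c_n)$ nor $\mathrm{Dirichlet}(c_n+\mathbf 1)$.*

For two outcomes, a small change repairs the bootstrap. Dirichlet laws with zero parameters are supported on the corresponding face.

**Proposition 6 (Binary bootstrap).** *Let $K=2$, let $J$ be uniform on $\{1,2\}$, and draw $P_n\sim\mathrm{Dirichlet}(c_n+e_J)$. This forecaster satisfies the conclusion of Theorem 1. Its regret is $O(\sqrt T)$ for every bounded proper loss and $O(\beta\log T)$ for every bounded $\beta$-smooth proper loss, where $\beta\ge1$ and $T\ge2$.*

## 4 One-Count Flux Inequalities

The construction needs two pointwise inequalities, each comparing a count vector with its one-count deletions. We use right partial derivatives of $g$. The function $g$ is log-concave, and for $\epsilon\ge0$,

$$g(z+v)\le e^{\|v\|_1}g(z),\qquad|\partial_ig|\le g,\qquad\partial_ig(z+\epsilon e_i)-\partial_ig(z)\le(e^\epsilon-1)g(z).\tag{4}$$

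The last bound holds because $\partial_ig=g$ when $z_i<\log K$ and $\partial_ig=-g$ otherwise.

Throughout this section, $c$ has total $n\ge10$ and $\hat p=c/n$. Sums run over indices with $c_j>0$. For $x$ in the orthant, put

$$\psi_j(\lambda)=e^{-b(\lambda)/n}g\big(x-\lambda(c-e_j)/n\big),\qquad r_j=r_n(x,c-e_j),$$

so that $H_n(x\mid c-e_j)=\int_0^{r_j}\psi_j$.

**Lemma 7 (Positivity).** *The function $\kappa_c$ is a probability density.*

*Proof.* Each $\partial_iH_n$ integrates to zero, so $\kappa_c$ has total mass one. We show that it is nonnegative almost everywhere. Discard the null set of $x$ at which two constraints in (2) bind together, for $a=c$ or for some $a=c-e_j$.

Let $r=r_n(x,c)$, $z_\lambda=x-\lambda\hat p$, $w(\lambda)=e^{-b(\lambda)/n}$, and $\psi(\lambda)=w(\lambda)g(z_\lambda)$. Integrating $\psi'$ gives

$$g(x)=\psi(r)+\int_0^rw(\lambda)\Big[\frac{b'(\lambda)}n g(z_\lambda)+\sum_j\hat p_j\partial_jg(z_\lambda)\Big]d\lambda.$$

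Leibniz's rule gives

$$\partial_jH_n(x\mid c-e_j)=\int_0^{r_j}w(\lambda)\,\partial_jg(z_\lambda+\lambda e_j/n)\,d\lambda+\psi_j(r_j)\,\partial_jr_j.\tag{5}$$

Deleting a count from coordinate $j$ relaxes only constraint $j$. Thus $r_j=r$ and $\partial_jr_j=0$, unless $j$ is the coordinate $i$ whose constraint binds at $r$. Consequently,

$$\kappa_c(x)=\int_0^rw\Big[\frac{b'}n g(z_\lambda)-\sum_j\hat p_j\big(\partial_jg(z_\lambda+\lambda e_j/n)-\partial_jg(z_\lambda)\big)\Big]d\lambda+\psi(r)-\hat p_iD,$$

where

$$D=\int_r^{r_i}w\,\partial_ig(z_\lambda+\lambda e_i/n)\,d\lambda+\psi_i(r_i)\,\partial_ir_i.$$

The term $\hat p_iD$ is absent if $b(r)=n$ or $c_i=0$.

Since $\lambda/n\le1/10$, we have $e^{\lambda/n}-1\le2\lambda/n\le b'(\lambda)/n$. By (4), the first integrand is nonnegative. It remains to prove $\hat p_iD\le\psi(r)$.

Set $s=c_i-1+b'(r)=c_i+9+20r$. The bounds $10r\le n$ and $n\ge10$ give $s\le4n$. We have

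$$r_i(c_i-1)+b(r_i)\le nx_i=rc_i+b(r),$$

so convexity of $b$ yields $0\le r_i-r\le r/s$. Implicit differentiation gives $0\le\partial_ir_i\le n/s$. On $[r,r_i]$, (4) gives $\psi_i\le e^{r/s+r/n}\psi(r)$. Therefore

$$\frac{\hat p_iD}{\psi(r)}\le\frac{c_i}{s}\Big(1+\frac rn\Big)e^{r/s+r/n}\le\exp\Big(-\frac{20r}s+\frac rs+\frac{2r}n\Big)\le1.$$

Here we used $c_i/s\le e^{-(s-c_i)/s}$ and then $2r/n\le8r/s$. □

**Lemma 8 (Flux growth).** *For every $x$,*

$$\sum_j\hat p_jH_n(x\mid c-e_j)\le H_{n+1}(x\mid c).$$

*Proof.* We may assume that $x$ is in the orthant. We first compare the integrands and then the endpoints.

Fix $\lambda\ge0$, put $z=x-\lambda c/(n+1)$, and let $\sigma\in[-1,1]^K$ be a supergradient of $\log g$ at $z$. Note that

$$x-\frac{\lambda(c-e_j)}n=z+\frac{\lambda(e_j-\hat p)}n+\frac{\lambda\hat p}{n(n+1)}.$$

Log-concavity and Hoeffding's lemma give

$$\sum_j\hat p_j\,g\Big(x-\frac{\lambda(c-e_j)}n\Big)\le g(z)\,e^{\lambda/(n(n+1))}\sum_j\hat p_je^{\lambda(\sigma_j-\langle\sigma,\hat p\rangle)/n}\le g(z)\exp\Big(\frac{\lambda+\lambda^2}{n(n+1)}\Big).$$

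Since $b(\lambda)\ge\lambda+\lambda^2$, it follows that $\sum_j\hat p_j\psi_j(\lambda)\le e^{-b(\lambda)/(n+1)}g(z)$. The right side is the integrand of $H_{n+1}(x\mid c)$.

Now let $r=r_{n+1}(x,c)$. It suffices to show, with oriented integrals, that

$$\sum_j\hat p_j\int_r^{r_j}\psi_j\le0.\tag{6}$$

If $b(r)=n+1$, then every $r_j<r$ and (6) holds. Otherwise there is an $i$ with $rk+b(r)=(n+1)x_i$, where $k=c_i$. Put

$$s=k+b'(r),\qquad v=k+10(1+r).$$

Constraint $i$ in (2) and convexity of $b$ imply

$$r_j\le r-\frac{x_i}s\quad(j\ne i),\qquad r_i\le r+\frac{r-x_i}{s-1}.\tag{7}$$

If $k=0$ or $r\le x_i$, every term of (6) is nonpositive. Assume otherwise. The binding equation and $b(r)\ge r$ give

$$x_i=\frac{rv}{n+1},\qquad0<r-x_i\le\frac{r(n-k)}{n+1}.$$

Take $\lambda\in[r-x_i/s,\,r]$ and $\lambda'\in[r,\,r+(r-x_i)/(s-1)]$. Then $0\le\lambda'-\lambda\le r/(s-1)$, so (4) gives

$$\psi_i(\lambda')\le e^\theta\psi_j(\lambda),\qquad\theta=\frac r{s-1}+\frac{2r}n.$$

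Let $M$ be the maximum of $\psi_i$ on the second interval. By (7), the left side of (6) is at most

$$\frac kn\cdot\frac{r(n-k)M}{(n+1)(s-1)}-\frac{n-k}n\cdot\frac{rv\,e^{-\theta}M}{(n+1)s}.$$

The ratio of the first term to the second is

$$\frac kv\cdot\frac s{s-1}\,e^\theta\le\exp\Big(-\frac{10(1+r)}v+\frac{1+r}{s-1}+\frac{2r}n\Big).$$

Finally, $s-1\ge v/2$ and $v\le2n+11\le4n$. The exponent is thus at most $(-10+2+8)(1+r)/v=0$, which proves (6). □

## 5 Rigidity of the Error Direction

The negative results rest on the next lemma. Its first step is the classical observation that an inequality valid on both sides of a tie becomes an equality at the tie. The same observation shows that unbiased tests are similar on the boundary, and Börgers et al. (2004) use it for learning rules. Applied to all proper losses, it determines a whole distribution.

Write $\operatorname{dir}(u)=u/\|u\|_2$, with $\operatorname{dir}(0)=0$.

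**Lemma 9 (Rigidity).** *Let the outcome set be $[K]$ or $\mathbb N$, and let a forecaster be monotone from $n_0$. Let $p$ have full support, let $I$ be a nonempty finite proper subset of the outcomes, and set $u(q)=(q_i-p_i)_{i\in I}$. Under $p$, the law of $\operatorname{dir}(u(P_n))$ is the same for all $n\ge n_0$.*

For finite $K$, taking $I=[K-1]$ shows that $\Pr_p(P_n\in C)$ is constant for every Borel cone $C$ with apex $p$.

*Proof.* Let $h:\mathbb R^I\to[0,\infty)$ be convex, positively homogeneous of degree one, and smooth away from zero. Use the convention $\nabla h(0)=0$. The loss

$$\ell(q,y)=-\langle\nabla h(u(q)),u(e_y)\rangle$$

is bounded. It is proper because $\ell(q,q')=-\langle\nabla h(u(q)),u(q')\rangle\ge-h(u(q'))$, with equality at $q=q'$.

Fix $i\in I$ and $k\notin I$, and let $p_\epsilon=p+\epsilon(e_i-e_k)$. This is a distribution for small $\epsilon$ of either sign, and $\ell(q,p_\epsilon)=-\epsilon\,\partial_ih(u(q))$. Monotonicity gives

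$$\epsilon\Big(\mathbb E_{p_\epsilon}\partial_ih(u(P_{n+1}))-\mathbb E_{p_\epsilon}\partial_ih(u(P_n))\Big)\ge0.$$

The bracket is continuous in $\epsilon$, so it vanishes at zero. Thus $\mathbb E_p\,\partial_ih(u(P_n))$ is constant for $n\ge n_0$.

By linearity, this extends to every positively homogeneous $h$ of degree one that is smooth away from zero. Indeed, for large $M$, both $h+M\|\cdot\|_2$ and $M\|\cdot\|_2$ are convex and nonnegative.

Let $\varphi$ be a smooth function on the unit sphere. Extend it to be constant on open rays, with $\varphi(0)=0$, and set $h_i(u)=u_i\varphi(u)$. Euler's identity gives

$$\sum_{i\in I}\partial_ih_i=|I|\,\varphi.$$

Hence $\mathbb E_p\varphi(u(P_n))$ is constant. These expectations determine the law on the sphere, and therefore also the mass at zero. □

## 6 Proof of the Main Theorems

For bounded Borel $F$ on $\mathbb R^K$, let $\widetilde F(x)=\mathbb EF(x+S)$. Gamma densities satisfy $\gamma_a'=\gamma_{a-1}-\gamma_a$ for $a\ge2$. It follows that $\widetilde F$ is $C^3$, and that its partial derivatives of order $k\le3$ are bounded by $2^k\sup|F|$.

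Let $Z$ have density $g$ on the orthant. Integration by parts in (LOO) gives

$$\mathbb E\big[F(X+S)\mid c_n=c\big]=\mathbb E\widetilde F(Z)+\sum_i\frac{c_i}n\int H_n(x\mid c-e_i)\,\partial_i\widetilde F(x)\,dx.\tag{8}$$

**Proof of Theorem 1.** Let $h_n(x)=\mathbb E_pH_n(x\mid c_{n-1})$, with $h_n=0$ for $n<10$. Given $c_n=c$, the last outcome equals $i$ with probability $c_i/n$. Averaging Lemma 8 therefore gives $h_n\le h_{n+1}$ for $n\ge10$. For smaller $n$ this inequality is trivial.

For the same reason, the average of the sum in (8) is

$$\mathbb E_p\int H_n(x\mid c_{n-1})\,\partial_{y_n}\widetilde F(x)\,dx.$$

Since $y_n$ is independent of $c_{n-1}$,

$$\mathbb E_pF(X+S)=\mathbb E\widetilde F(Z)+\int h_n(x)\,\langle p,\nabla\widetilde F(x)\rangle\,dx.\tag{9}$$

Take $F(x)=\mathbf 1\{x/\|x\|_1\in B\}$ on the orthant and zero elsewhere. Adding a positive multiple of $p$ to $x$ moves its normalization along a segment toward $p$. Because $B$ is star-shaped, $\langle p,\nabla\widetilde F\rangle\ge0$ on the orthant. The right side of (9) is thus nondecreasing in $n$. □

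**Proof of Theorem 2.** We may assume $T>10$. We split each expected loss into a perturbed-leader term and a leave-one-out correction. The first is handled by the usual smoothed-potential argument (Kalai and Vempala, 2005; Abernethy et al., 2014).

Define $G(x)=\inf_q\sum_ix_i\ell(q,i)$ on $\mathbb R^K$. This function is concave, positively homogeneous, and one-Lipschitz in $\ell_1$. The comparator's loss is $G(c_T)$. By properness, $\partial_yG(x)=\ell(x/\|x\|_1,y)$ almost everywhere on the orthant. The function $\widetilde G(x)=\mathbb EG(x+S)$ therefore has partial derivatives of orders one, two, and four bounded by $1$, $2$, and $8$.

Let $W\sim\mathrm{Exp}(1)$ be independent of $Z$. Set $\tau=\min\{1,W,Z_1,\dots,Z_K\}$, and define $\eta_n>0$ by

$$10(\eta_n+n\eta_n^2)=\tau.$$

This random learning rate decreases in $n$ and satisfies

$$\eta_n\le(10n)^{-1/2},\qquad1/\eta_n\le20/\tau+\sqrt{20n/\tau}.\tag{10}$$

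Substituting $z=x-\lambda a/n$ and $\lambda=nt$ in (3) shows that, for bounded $\varphi$,

$$\int H_n(x\mid a)\varphi(x)\,dx=n\,\mathbb E\int_0^{\eta_n}\varphi(Z+ta)\,dt.\tag{11}$$

For real vectors $c$, define

$$\Psi_n^i(c)=\int_0^{\eta_n}\!\!\int_0^1\partial_i^2\widetilde G\big(Z+t(c-\alpha e_i)\big)\,d\alpha\,dt.$$

Let $n\ge10$, $c=c_n$, and $y=y_{n+1}$. Apply (8) and (11) with $F=\partial_yG$. The fundamental theorem of calculus, in $t$ and in $\alpha$, gives

$$\begin{aligned}\mathbb E\,\ell(P_n,y)&=\mathbb E\Big[\partial_y\widetilde G(Z)+\sum_ic_i\int_0^{\eta_n}\partial_i\partial_y\widetilde G\big(Z+t(c-e_i)\big)dt\Big]\\&=\mathbb E\Big[\partial_y\widetilde G(Z+\eta_nc)-\sum_ic_i\,\partial_y\Psi_n^i(c)\Big].\end{aligned}\tag{12}$$

We sum the two terms with $(Z,W)$ fixed.

*The perturbed leader.* Put $N=\|Z\|_1+4K$ and

$$\Phi_n(c)=\widetilde G(Z+\eta_nc)/\eta_n=\mathbb E_S\,G\big(c+(Z+S)/\eta_n\big).$$

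The Lipschitz bound gives $|\Phi_n-G|\le N/\eta_n$ and $|\Phi_{n+1}-\Phi_n|\le N(1/\eta_{n+1}-1/\eta_n)$. Taylor's theorem gives

$$\partial_y\widetilde G(Z+\eta_nc)\le\Phi_n(c+e_y)-\Phi_n(c)+\eta_n.$$

Telescoping, we obtain

$$R:=\sum_{n=10}^{T-1}\partial_{y_{n+1}}\widetilde G(Z+\eta_nc_n)-G(c_T)+G(c_{10})\le\frac{2N}{\eta_T}+\sqrt T.$$

Trivially $R\le2T$ as well. Using (10) and $\min\{2T,40N/\tau\}\le\sqrt{80NT/\tau}$, we get $R\le O(N\sqrt{T/\tau})$.

For $0<u<1$, we have $\Pr(Z_i\le u)\le(e^u-1)/K\le2u/K$. Hence $\Pr(\tau\le u)\le3u$, and $\mathbb E\tau^{-3/4}=O(1)$. Minkowski's inequality gives $(\mathbb EN^3)^{1/3}=O(K\log K)$. By Hölder's inequality,

$$\mathbb ER\le O(\sqrt T)\,(\mathbb EN^3)^{1/3}(\mathbb E\tau^{-3/4})^{2/3}=O(K\log K\sqrt T).$$

*The correction.* The derivative bounds give

$$|\Psi_n^i|\le2\eta_n,\qquad|\partial_y^2\Psi_n^i|\le\tfrac83\eta_n^3,\qquad|\Psi_{n+1}^i-\Psi_n^i|\le2(\eta_n-\eta_{n+1}).$$

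Let $V_n=\sum_ic_{n,i}\Psi_n^i(c_n)$. Then

$$V_{n+1}-V_n=\Psi_{n+1}^{y}(c_{n+1})+\sum_ic_{n,i}\big(\Psi_{n+1}^i(c_n+e_y)-\Psi_n^i(c_n)\big).$$

Another Taylor expansion yields

$$-\sum_ic_{n,i}\,\partial_y\Psi_n^i(c_n)\le V_n-V_{n+1}+2\eta_n+2n(\eta_n-\eta_{n+1})+\tfrac43n\eta_n^3.$$

By (10), $|V_n|\le2n\eta_n\le\sqrt n$ and $n\eta_n^3\le\eta_n$. Summation by parts bounds $\sum_nn(\eta_n-\eta_{n+1})$ by $10\eta_{10}+\sum_n\eta_n$. The corrections therefore sum to at most $O(\sqrt T)$.

The first ten rounds and the term $G(c_{10})$ contribute at most $20$. Adding these bounds proves the theorem. □

**Proof of Theorem 3.** Put $m=\max\{K,n_0\}$. We may assume $n\ge m$. Otherwise $n<m=K$, and the bound at $n$ follows from the bound at $K$ by monotonicity.

It suffices to find $p$ and $\theta\in(0,1]$, with $\theta=\Omega(\varepsilon_0\min\{1,K/\sqrt n\})$, such that

$$\Pr\nolimits_p(\|P_n-p\|_1>\theta)\ge1/4.\tag{13}$$

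To see this, consider

$$\ell(q,y)=\tfrac13\,\mathbf 1\{\|q-p\|_1>\theta\}\big(\theta-\langle\operatorname{sign}(q-p),e_y-p\rangle\big).$$

This loss lies in $[-1,1]$. Under a truth $q'$, every report has expected loss at least $\frac13\min\{0,\theta-\|q'-p\|_1\}$, and the report $q'$ attains that value. The loss is thus proper, and (13) gives $\mathrm{Exc}_\ell(n,p)\ge\theta/12$.

Set $\rho=\varepsilon_0/6000$. Suppose first that $K\rho<100$. Then $\theta=1/(10\sqrt n)$ is large enough. Consider the two distributions $(\frac12\pm\theta,\frac12\mp\theta,0,\dots,0)$. Their $\ell_1$ distance is $4\theta$, and by Pinsker's inequality their $n$-fold products have total variation at most $1/2$. One of them satisfies (13).

Now suppose $K\rho\ge100$, so that $K\ge6\cdot10^5$. Lemma 10 in Section S1 supplies a $p$ with all $p_j\ge1/(2K)$ such that

$$\Pr\nolimits_{p'}(\|P_m-p\|_1\le\rho)\le e^{-K}\quad\text{whenever all }p'_j\ge1/(4K).\tag{14}$$

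Choose

$$\delta=\tfrac1{10}\min\{1/K,\,1/\sqrt n\},\qquad\theta=K\rho\delta/24,$$

and suppose that (13) fails.

At least $K/2$ coordinates have $p_i\le2/K$. By averaging, one of them satisfies

$$\mathbb E_p\big[\,|P_{n,i}-p_i|\;\mathbf 1\{\|P_n-p\|_1\le\theta\}\big]\le2\theta/K.$$

Markov's inequality then gives $\Pr_p(P_n\in A)\ge1/2$, where

$$A=\{q:\ \|q-p\|_1\le\theta,\ \ |q_i-p_i|\le8\theta/K\}.$$

Let $p'=p+\delta(e_i-p)$. All its coordinates are at least $1/(4K)$. Also $\|p'-p\|_1\le2\delta$ and $p_i+\delta/2\le p'_i\le3/K$. Consider the following cone with apex $p'$:

$$C=\Big\{q\in\Delta_K:\ \|q-p'\|_1\le\frac{K\rho}6\,(p'_i-q_i)\Big\}.$$

It contains $A$, because every $q\in A$ satisfies

$$\|q-p'\|_1\le\theta+2\delta\le\Big(\frac1{24}+\frac1{50}\Big)K\rho\delta,\qquad p'_i-q_i\ge\frac\delta2-\frac{\rho\delta}3\ge0.49\,\delta.$$

On the other hand, $q_i\ge0$ forces every $q\in C$ to satisfy $\|q-p'\|_1\le\rho/2$. Since $2\delta\le\rho/2$, such a $q$ has $\|q-p\|_1\le\rho$. Lemma 9 and (14) now give

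$$\Pr\nolimits_{p'}(P_n\in C)=\Pr\nolimits_{p'}(P_m\in C)\le e^{-K},\qquad\text{while}\qquad\Pr\nolimits_p(P_n\in C)\ge\tfrac12.$$

By data processing, $n\,\mathrm{KL}(p\|p')\ge K/2-\log2$. But

$$n\,\mathrm{KL}(p\|p')\le n\sum_j\frac{(p_j-p'_j)^2}{p'_j}\le16nK\delta^2\le0.16K.$$

This contradiction proves (13). □

Theorem 5 and Proposition 6 are proved in Sections S2 and S3.

## 7 Discussion

On a finite alphabet, one forecast can improve for all decision makers at once, with no prior and no knowledge of their losses. Lemma 9 and identity (9) describe the same mechanism from two sides. The law of the error direction must be preserved, and a flux along the true distribution preserves it. Leaving out one count produces such a flux from data.

Rigidity also explains the cost. Error directions that are exponentially unlikely when little data is available must remain so forever. An accurate forecast under one distribution would point in such a direction under a nearby one. This raises the sample complexity from order $K$ to order $K^2$.

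Three questions remain. We do not know whether the factor $\log K$ is needed. We show that a waiting period of order $K^2$ is necessary to recover the rate $\sqrt{KT}$, but not that it is sufficient. Finally, for $K\ge3$ we do not know whether a monotone forecaster can have logarithmic adversarial regret for smooth losses.

## References

Abernethy, J., Lee, C., Sinha, A., and Tewari, A. (2014). Online linear optimization via smoothing. In *Conference on Learning Theory*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272.

Börgers, T., Morales, A. J., and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica*, 72(2):383–405.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. In *Conference on Learning Theory*.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

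Dewasurendra, P. (2026a). Optimal-dimension U-calibration by Bayesian bootstrap. Manuscript.

Dewasurendra, P. (2026b). Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656.

Frongillo, R., Luo, H., Mehta, N. A., and Schneider, J. (2026a). Toward simultaneously optimal regret in U-calibration. In *Conference on Learning Theory*.

Frongillo, R., Luo, H., Mehta, N. A., and Schneider, J. (2026b). Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866.

Good, I. J. (1967). On the principle of total evidence. *British Journal for the Philosophy of Science*, 17(4):319–321.

Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307.

Kleinberg, B., Paes Leme, R., Schneider, J., and Teng, Y. (2023). U-calibration: Forecasting for an unknown agent. In *Conference on Learning Theory*.

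Lancaster, H. O. (1961). Significance tests in discrete distributions. *Journal of the American Statistical Association*, 56:223–234.

Loog, M., Viering, T., and Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. In *Advances in Neural Information Processing Systems*.

Luo, H., Senapati, S., and Sharan, V. (2024). Optimal multiclass U-calibration error and beyond. In *Advances in Neural Information Processing Systems*.

Mhammedi, Z. (2021). Risk monotonicity in statistical learning. In *Advances in Neural Information Processing Systems*.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, 23.

Sellke, M. and Yin, S. (2025). On learning-curve monotonicity for maximum likelihood estimators. Preprint.

Viering, T., Mey, A., and Loog, M. (2019). Open problem: Monotonicity of learning. In *Conference on Learning Theory*.

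## S1 A Ball That Early Forecasts Miss

This is a standard volume argument, and it does not use monotonicity.

**Lemma 10 (Small ball).** *Let $m\ge K$, $\varepsilon_0=\sqrt{K/m}$, and $\rho=\varepsilon_0/6000$. For every forecaster, there is a $p$ with all $p_j\ge1/(2K)$ that satisfies (14).*

*Proof.* Put $d=K-1$, and suppose all $p'_j\ge1/(4K)$. A multinomial vector is a vector of independent Poisson variables conditioned on their sum. Every atom of $\mathrm{Poisson}(\lambda)$ is at most $\lambda^{-1/2}$, and $\Pr(\mathrm{Poisson}(m)=m)\ge1/(e\sqrt m)$. Hence

$$\Pr\nolimits_{p'}(c_m=c)\le e\sqrt m\,(4K/m)^{K/2}=2e\sqrt K\,(2\varepsilon_0)^d=:\omega.$$

Let $\mu_c$ be the law of $P_m$ given $c_m=c$. It does not depend on $p'$, since all orderings are conditionally equally likely. The measure $Q=\omega\sum_c\mu_c$ thus dominates the law of $P_m$ under every such $p'$.

There are $\binom{m+d}d\le(4e/\varepsilon_0^2)^d$ count vectors, and $2e\sqrt K\le8^d$. So $Q$ has total mass at most $(200/\varepsilon_0)^d$.

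In the first $d$ coordinates, the set $\{p\in\Delta_K:\min_jp_j\ge1/(2K)\}$ has volume $2^{-d}/d!$. An $\ell_1$ ball of radius $\rho$ has volume at most $(2\rho)^d/d!$. For $p$ uniform in the former set, Fubini's theorem gives

$$\mathbb E\,Q\{q:\|q-p\|_1\le\rho\}\le(4\rho)^d(200/\varepsilon_0)^d=(2/15)^d\le e^{-K}.$$

Some $p$ does at least as well as this average. □

## S2 Infinite Alphabets and Classical Forecasters

*Proof of Theorem 5(i).* Fix $n\ge n_0$. There are countably many histories of length $n$ or $n_0$. Mix their forecast laws with positive weights to obtain one probability measure $\mu$. The numbers $v_i=\int q_i\,\mu(dq)$ sum to one, so we can choose $i_1<i_2<\cdots$ with $v_{i_k}\le4^{-k}$.

Call $p$ *heavy* if it has full support and $\inf_k2^kp_{i_k}>0$. For heavy $p$, the series $\sum_kq_{i_k}/p_{i_k}$ is $\mu$-integrable. Thus $q_{i_k}/p_{i_k}\to0$ almost surely, both for $q=P_n$ and for $q=P_{n_0}$.

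Fix $j$ and consider the vector

$$\frac{p_{i_k}}{p_{i_k}-q_{i_k}}\,(q_1-p_1,\dots,q_j-p_j),$$

defined as zero when the denominator vanishes. It is a function of $\operatorname{dir}(u(q))$ for $I=[j]\cup\{i_k\}$. By Lemma 9, it has the same law for $q=P_n$ and $q=P_{n_0}$. As $k\to\infty$, it converges almost surely to $(q_l-p_l)_{l\le j}$. Since $j$ was arbitrary, $P_n$ and $P_{n_0}$ have the same law under $p$.

Heavy distributions are dense in $\ell_1$, and the law of each forecast is continuous in $p$ in total variation. The equality of laws therefore extends to every $p$. □

*Proof of Theorem 5(ii).* Suppose the forecaster is monotone from $n_0$, where we may take $n_0\ge1$. By Lemma 9 with $I=\{1\}$, both $\Pr_p(P_{n,1}=p_1)$ and $\Pr_p(P_{n,1}>p_1)$ are constant for $n\ge n_0$, for every $p$ with full support.

For a deterministic forecaster, the first probability is positive exactly when $p_1$ is a possible value of $P_{n,1}$. The possible values in $(0,1)$ therefore form the same finite set for all $n\ge n_0$. This rules out consistency.

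For both Dirichlet forecasters, $\sqrt n(P_{n,1}-p_1)$ converges in law to $\mathcal N(0,2p_1(1-p_1))$. The second probability must therefore equal $1/2$ at $n_0$ for every such $p$. As $p_1\to0$, however, it tends to zero for $\mathrm{Dirichlet}(c_{n_0})$ and to one for $\mathrm{Dirichlet}(c_{n_0}+\mathbf 1)$. □

## S3 The Binary Bootstrap

The forecast law in Proposition 6 corresponds to the classical mid-$p$ rule (Lancaster, 1961). The calculation below is the familiar one for majority vote with random tie-breaking.

*Proof of Proposition 6.* Fix $\theta\in(0,1)$. Let $U\sim\mathrm{Bin}(n,p_1)$ and $V\sim\mathrm{Bin}(n,\theta)$ be independent. Uniform order statistics give $\Pr(\mathrm{Beta}(k,n+1-k)>\theta)=\Pr(V<k)$, including the degenerate cases $k=0$ and $k=n+1$. Thus

$$\Pr\nolimits_p(P_{n,1}>\theta)=\tfrac12\Pr(V\le U)+\tfrac12\Pr(V<U)=\tfrac12+\tfrac12\mathbb E\operatorname{sign}(D_n),$$

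where $D_n=U-V$. This is a lazy random walk with up and down probabilities $\pi_+=p_1(1-\theta)$ and $\pi_-=\theta(1-p_1)$.

Reflecting paths gives $\pi_-\Pr(D_n=1)=\pi_+\Pr(D_n=-1)$, so the contributions of steps into zero cancel. Only steps out of zero remain, and

$$\Pr\nolimits_p(P_{n+1,1}>\theta)-\Pr\nolimits_p(P_{n,1}>\theta)=\tfrac12(p_1-\theta)\Pr(D_n=0).$$

Tail probabilities on both sides of $p_1$ are therefore nonincreasing, with endpoints handled by limits in $\theta$. Nonempty star-shaped sets are intervals containing $p_1$, so the first claim follows.

For regret, we may use the same $J$ in every round, because expected regret depends only on the marginal laws. The forecaster is then the Bayesian bootstrap on the sequence $(J,y_1,\dots,y_T)$ with its first round removed. Removing that round changes regret by at most two. Theorems 1 and 2 of Dewasurendra (2026a) bound the bootstrap's regret on this sequence by $6\sqrt{2(T+1)}$ for bounded proper losses and by $O(\beta\log(T+1))$ for bounded $\beta$-smooth proper losses. □

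## S4 Exact Sampling

For $n<10$, take $X=Z$. For $n\ge10$, the last term of (5) is nonnegative, so $-\partial_iH_n\le H_n$. This gives the envelope

$$\kappa_c\le\bar\kappa_c:=g+\sum_i\hat p_iH_n(\cdot\mid c-e_i).$$

Draw $(Z,W)$. With probability $1/(1+\sqrt n)$, propose $Z$. Otherwise draw $J\sim\hat p$ and $t$ uniform on $[0,n^{-1/2}]$. Propose $Z+t(c-e_J)$ if $t\le\eta_n$, and restart if not. By (10) and (11), the proposal has subprobability density $\bar\kappa_c/(1+\sqrt n)$.

Accepting with probability $\kappa_c/\bar\kappa_c$ produces an exact draw after $1+\sqrt n$ trials on average. Each trial evaluates $O(K)$ one-dimensional integrals, whose integrands are exponentials of quadratics, up to sign, on at most $K+1$ pieces.
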